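# Which Coin Was Luck? Limits of Off-Policy Evaluation via Return Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Direct Advantage Estimation (DAE) splits a return into skill and luck, and removes the luck with a learned model. Luck that the model misses can bias the result. We determine how much of this bias any method can avoid. Consider an episodic problem with horizon $H$, an arbitrarily large state space, and an unknown Markov behavior policy that covers the target policy with concentrability $C$. The learner has a finite class of exactly centered critics, one of which has the true advantage function and leaves luck of variance at most $\sigma^2$ unexplained. For fixed $C>1$ and $H\to\infty$, we show that the minimax error of the value estimate is $(\frac12+o(1))\,\sigma\sqrt{(C-1)H}$, and that the worst-case error of Off-policy DAE is asymptotically twice this. Here returns may range well beyond $\sigma\sqrt H$, and the sample is large enough to make sampling noise negligible but subexponential in $H$. The lower bound needs only two critics and no shift in the state distribution. We also show that, for large $C$, knowing the behavior policy barely changes the constant. Finally, if bounded luck is encoded by its best $K$-level quantizer, the unavoidable error at fixed $C$ has order $H/K$.

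## 1 Introduction

Suppose a gambler plays a game with two coins. She gains a dollar when the first shows heads and loses a dollar when the second does. One coin is decided by how she throws it, and the other is tossed by the house. Her record shows two independent coins with the same bias. A new player then arrives, whose throw almost always produces heads. Whether he wins or loses depends on which coin was skill and which was luck, and the record does not say.

Pan & Schölkopf (2024) gave these two words a precise meaning in reinforcement learning. They wrote the return as its mean, plus the advantages of the agent's actions (skill), plus the advantages of nature's moves (luck). Regressing on this decomposition gives Off-policy DAE, which needs neither importance sampling nor knowledge of the behavior policy. It does need a model of the transitions to center the luck term. They showed by example that dropping this term causes bias, and named the cost of the model as a limitation.

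One may hope that the bias is an artifact of least squares. If the true advantage function is one of only two candidates, and the data cover the target policy, a better estimator might pick the right one without modeling luck. We show that this hope is worth a factor of two and no more. The reason is that the gambler's ambiguity can be repeated at every step of a fully observed MDP.

We prove the following, under the assumptions of Section 2 (a Markov behavior policy with concentrability $C$, exactly centered critics, and unexplained luck of variance at most $\sigma^2$).

- Up to sampling noise, Off-policy DAE has error at most $\sigma\sqrt{(C-1)H}$. A simple modification halves this bound.
- For every fixed $C>1$, both constants are sharp as $H\to\infty$, if the behavior policy is unknown and the sample is subexponential in $H$.
- For $C\ge1000$ and a polynomially larger range of returns, knowing the behavior policy reduces the optimal constant by a fraction of at most $5C^{-1/3}$.
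- With an unknown behavior policy, fixed $C$ and bounded luck, an optimal hard code with $K$ symbols leaves an error of order $H/K$ at these sample sizes, however the code is used.

## 2 Background

We consider episodic MDPs with finitely many states, actions and reward values. States lie in layers $0,\dots,H$, with one initial state $s_0$ and one terminal state. Action $a$ in state $s$ produces a reward and a next state, $(r,s')\sim p(\cdot|s,a)$. A discount factor can be absorbed into the rewards. The return is $G=\sum_{t<H}r_t$. We want to estimate $J=V^\pi(s_0)$ for a Markov target policy $\pi$, using $N\ge2$ independent trajectories of a Markov behavior policy $\mu$.

**Return decomposition.** Let $A^\pi_t=Q^\pi(s_t,a_t)-V^\pi(s_t)$ and $B^\pi_t=r_t+V^\pi(s_{t+1})-Q^\pi(s_t,a_t)$. Telescoping gives, on every trajectory,

$$G=J+\sum_{t<H}\big(A^\pi_t+B^\pi_t\big).\tag{1}$$

This is the decomposition of Pan & Schölkopf (2024). As in Pan & Schölkopf (2026a), the luck $B^\pi$ includes the randomness of the reward.

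**Direct Advantage Estimation.** A *critic* is a pair $f=(\hat A,\hat B)$ that is exactly centered:

$$\sum_a\pi(a|s)\hat A(s,a)=0,\qquad \mathbb E\big[\hat B(s,a,r,s')\,\big|\,s,a\big]=0 .$$

Its *corrected return* is $G_f=G-\sum_t(\hat A_t+\hat B_t)$. Let $m_f$ and $\hat\sigma_f^2$ be the sample mean and unbiased sample variance of $G_f$.

Given a finite class $\mathcal F$ of critics, Off-policy DAE with full-length backups minimizes the sample average of $(G_f-v)^2$ over $f\in\mathcal F$ and $v\in\mathbb R$. It therefore returns $m_f$ for a critic with the smallest $\hat\sigma_f$. Plain DAE (Pan et al., 2022) is the case $\hat B\equiv0$.

**Assumptions.** An *instance* consists of an MDP, $\pi$, $\mu$ and $\mathcal F$. Write $d_t^\pi$ for the law of $(s_t,a_t)$ under $\pi$.

- **(A1) Coverage.** $d_t^\pi(s,a)\le C\,d_t^\mu(s,a)$ for all $t,s,a$.
- **(A2) Unexplained luck.** Some $f^*=(\hat A,\hat B)\in\mathcal F$ has $\hat A=A^\pi$ and $\sum_t\mathbb E_\mu[(B^\pi_t-\hat B_t)^2]\le\sigma^2$.
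- **(A3) Range.** Under $\mu$, each $G_f$ lies in an interval of length $R$.

An estimator may be randomized. It sees the data, $\pi$, $\mathcal F$, $C$, $\sigma$ and $R$. It does not see $p$, and it sees $\mu$ only where we say so. Throughout,

$$\kappa=\sqrt{(C-1)H}.$$

## 3 The Price of Luck

We first bound the error of Off-policy DAE and improve on it. We then show that the improvement is the best possible, starting with an unknown behavior policy.

### 3.1 The Upper Bound

Centering gives $\mathbb E_\pi[G_f]=J$ for every critic, whereas the data estimate $\mathbb E_\mu[G_f]$. Applying Equation 1 to the behavior policy controls the difference.

**Lemma 1.** *Under (A1), every critic satisfies* $|J-\mathbb E_\mu[G_f]|\le\kappa\sqrt{\operatorname{Var}_\mu(G_f)}$.

So Off-policy DAE picks the critic with the smallest estimated bound on its bias. When two critics are equally convincing, it is safer to answer between them. For $\delta\in(0,1)$, set

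$$\eta=R\sqrt{\frac{2\log(4|\mathcal F|/\delta)}{N-1}},\qquad \rho_f=\kappa\hat\sigma_f+(\kappa+2)\eta .$$

Call $f$ *plausible* if $|m_f-m_{f'}|\le\rho_{f'}$ for all $f'\in\mathcal F$. *Hedged DAE* returns a point that lies in $[m_f-\rho_f/2,\;m_f+\rho_f/2]$ for every plausible $f$. Such a point always exists, and finding it does not require $\sigma$.

**Theorem 1 (Upper bounds).** *Under (A1)–(A3), with probability at least $1-\delta$,*

$$|\hat J_{\rm DAE}-J|\le\kappa\sigma+(2\kappa+1)\eta,\qquad |\hat J_{\rm hedged}-J|\le\tfrac12\kappa\sigma+(\kappa+2)\eta .$$

Both results are proved in Appendix A. The terms in $\eta$ become negligible once $N\gg R^2\log|\mathcal F|/\sigma^2$. The terms in $\sigma$ do not shrink with $N$.

### 3.2 The Unknown-Behavior Case

**Theorem 2 (Two coins).** *For every $C>1$ and $\epsilon\in(0,1)$ there are $c,c',H_0>0$ such that the following holds for all $H\ge H_0$, $\sigma>0$ and $N\le e^{cH}$. There is a finite family of instances satisfying (A1)–(A3) with $R=c'\sigma\sqrt H$, with at most $c'$ actions and $\mathrm{poly}(N,H)$ states. They share $\pi$ and a class of two critics with $\hat B\equiv0$. Moreover:*

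*(a) Every estimator that is not given $\mu$ has, on some instance, error at least $(1-\epsilon)\kappa\sigma/2$ with probability at least $2/5$. This remains true if it is given the value function belonging to each critic.*

*(b) DAE has, on some instance, error at least $(1-\epsilon)\kappa\sigma$ with probability at least $2/5$.*

*In every instance, $\mu$ gives each action positive probability, $\pi$ and $\mu$ induce the same Markov chain on states, $|G|\le R$, and $|B^\pi_t|\le c'\sigma/\sqrt H$.*

The proof, in Appendices B and C, builds two worlds in which each step tosses two coins. In one world the action decides the first coin and nature the second. In the other world the roles are swapped. Which action gives tails varies irregularly over a large state space, so the data show two independent coins in both worlds.

The difficulty is that the learner holds both candidate value functions and can test them. We choose the rewards so that each candidate satisfies its Bellman equation exactly in its own world, without depending on which action gives tails. The candidates' disagreement is then carried by a random walk whose drift, with overwhelming probability, erases it before the episode ends. Four extra actions let $\mu$ reproduce the law of this walk exactly. As a result, the whole coverage budget can be spent on the coin.

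To state the minimax consequence, define the *radius* of an estimator as the smallest error it guarantees with probability $2/3$ on all instances satisfying (A1)–(A3) with $|\mathcal F|\le F$.

**Corollary 1.** *Fix $C>1$ and let $H\to\infty$, with $F\ge2$ and*

$$\frac{R}{\sigma\sqrt H}\to\infty,\qquad \frac{N\sigma^2}{R^2\log F}\to\infty,\qquad \log N=o(H).$$

*Among estimators that are not given $\mu$, the optimal radius is $(\frac12+o(1))\,\sigma\sqrt{(C-1)H}$, and Hedged DAE attains it. The radius of Off-policy DAE is $(1+o(1))\,\sigma\sqrt{(C-1)H}$.*

This follows from Theorem 1 with $\delta=1/3$, where $\eta=o(\sigma)$, and from Theorem 2 with $\epsilon$ arbitrarily small.

The results also say how close to deterministic an environment must be for luck to be ignored. Fix $C>1$ and $R=1$. If $\sigma^2=o(1/H)$, the error of DAE vanishes with $\mathrm{poly}(H,\log F)$ trajectories. If $\sigma^2$ is a small constant times $1/H$, some constant accuracy requires exponentially many trajectories, even though every luck term is $O(1/H)$.

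### 3.3 The Known-Behavior Case

The instances of Theorem 2 are easy if $\mu$ is known, because one-step importance weights suffice when the state distributions agree. In general, however, this knowledge helps little when $C$ is large.

**Theorem 3 (Winning streaks).** *Let $C\ge1000$, $\sigma>0$, $k\in\{1,\dots,H-2\}$ and $N\le C^{k/2}/10$. There is a finite family of two-action instances satisfying (A1)–(A3) with $R=2\sigma(CH)^{3/2}$. They share $\pi$, $\mu$ and a class of two critics with $\hat B\equiv0$. Every estimator, even one given $\mu$ and both candidate value functions, has on some instance an error of at least*

$$\Big(1-\frac5{C^{1/3}}\Big)\Big(1-\frac{k+1}H\Big)\frac{\sigma\sqrt{CH}}2$$

*with probability at least $2/5$.*

When $\log N=o(H)$, we may take $k=o(H)$. The proof, in Appendix D, uses a different ambiguity. A streak can end because its length was fixed in advance, or because nature stops it at random. The data contain winning and losing streaks with the same law of lengths, and do not reveal which kind is predetermined.

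## 4 Relationship to Other Methods

### 4.1 Uncorrected Returns and Plain DAE

Pan & Schölkopf (2024) arrange three methods in a hierarchy, and Lemma 1 gives one bound for all of them. Uncorrected full returns use $f=(0,0)$, so their bias is at most $\kappa$ times the standard deviation of the return. Plain DAE, with a class containing $A^\pi$, replaces this by the standard deviation of the total luck. Off-policy DAE replaces it by that of the unexplained luck. By Corollary 1, the last step of this hierarchy cannot be replaced by a better estimator on the same data, beyond the factor of two.

### 4.2 Discrete Latent Models

In practice, $\hat B$ is built from an encoder $\phi$ with $K$ symbols, a prior $\bar\phi$ and a learned head $\theta$:

$$\hat B(s,a,r,s')=\sum_{z=1}^K\big(\phi(z|s,a,r,s')-\bar\phi(z|s,a)\big)\,\theta(s,a,z).$$

This is centered when the prior is *exact*, meaning $\bar\phi=\mathbb E[\phi\,|\,s,a]$. Pan & Schölkopf (2024) use a variational encoder with 16 symbols. Pan & Schölkopf (2026a) formulate a *hard* encoder, which assigns one symbol to each transition.

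Call a hard encoder *optimal* if it minimizes $\mathbb E[\operatorname{Var}(B^\pi|s,a,z)\,|\,s,a]$ at every $(s,a)$, among hard encoders with $K$ symbols.

**Theorem 4 (Number of symbols).** *Consider instances satisfying (A1), (A3) and $|B^\pi_t|\le B_{\max}$. Suppose the estimator is given an optimal hard encoder with $K$ symbols and its exact prior, and that $\mathcal F$ contains $(A^\pi,\mathbb E[B^\pi|s,a,z])$.*

*(a) With probability at least $1-\delta$, Hedged DAE has error at most $\frac12\sqrt{C-1}\,HB_{\max}/K+(\kappa+2)\eta$.*

*(b) Let $C,\epsilon,H,N$ be as in Theorem 2 and let $K\ge1$. Every estimator that is not given $\mu$ has error at least $\frac14(1-\epsilon)(1-1/C)\,HB_{\max}/K$, with probability at least $2/5$, on some such instance with $|\mathcal F|=2$ and $R=O_{C,\epsilon}(HB_{\max})$.*

Appendix E contains the proof. At fixed $C$, $B_{\max}$ and accuracy, the alphabet must therefore grow linearly with the horizon. This limit is specific to hard encoders. The two-symbol soft encoder $\phi(1|\cdot)=\frac12+B^\pi/(2B_{\max})$ represents the luck exactly, although it has to be adapted to $B^\pi$.

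## 5 Related Work

**Lower bounds for offline learning.** Foster et al. (2022) showed that realizability and concentrability do not suffice for sample-efficient offline learning. The closest work is that of Jia et al. (2024), who proved an exponential lower bound for evaluation from trajectories, with two actions and concentrability polynomial in $H$. Liu et al. (2026) give further lower bounds under partial coverage. We take from Foster et al. and Jia et al. the device of hiding a label in a large state space (Lemma 2). To our knowledge, these works neither relate the error to the amount of luck nor identify its leading constant.

**Residual minimization.** The bias of squared Bellman residuals under random transitions is classical (Baird, 1995). Sutton & Barto (2018, Section 11.6) show that the Bellman error cannot be learned from aliased states. Pan & Schölkopf (2026b) analyze DAE as a control variate method.

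**Regression on returns.** For additive functionals $U$, Jia et al. (2025) bound $\mathbb E_\pi|U|$ by $O(\sqrt{H^3C\,\mathbb E_\mu U^2})$. Ren & Xie (2026) study rates for learning from such trajectory-level feedback. Lemma 1 concerns only means, and combines the performance difference lemma (Kakade & Langford, 2002) with the Cauchy–Schwarz inequality.

**Confounding.** Robins & Ritov (1997) showed that unknown, irregular propensities can defeat estimation even when all covariates are observed. Theorem 2 uses this effect in the presence of a realizable two-element class. The product $\kappa\sigma$ resembles omitted-variable bounds (Chernozhukov et al., 2022). The streaks in Theorem 3 follow the mover–stayer idea of Blumen et al. (1955).

## 6 Discussion

We determined the leading term of the error caused by unexplained luck. Off-policy DAE is within a factor of two of it, and hedging closes the gap. In the regime of Corollary 1, any further worst-case gain must come from explaining more luck, improving coverage or adding assumptions.

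The results have several limits. The upper bounds require exact centering and a single Markov behavior policy, so they do not cover miscalibrated priors or general replay buffers. The lower bounds use large state spaces, coverage of the target policy only, and samples below an exponential threshold. The optimal constant for a known behavior policy and moderate $C$ remains open, as does the corresponding question for policy optimization.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Treat $r_t-\hat A_t-\hat B_t$ as a new reward, and let $\tilde A_t,\tilde B_t$ be the skill and luck of $\mu$ for this reward. Equation 1 gives

$$G_f=\mathbb E_\mu[G_f]+\sum_t(\tilde A_t+\tilde B_t).$$

Under $\mu$, the terms $\tilde A_0,\tilde B_0,\tilde A_1,\dots$ are martingale differences. Hence $\sum_t\mathbb E_\mu[\tilde A_t^2]\le\operatorname{Var}_\mu(G_f)$.

Under $\pi$, each $\tilde B_t$ still has mean zero. With $w_t=d^\pi_t(s_t,a_t)/d^\mu_t(s_t,a_t)$, we get

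$$J-\mathbb E_\mu[G_f]=\sum_t\mathbb E_\pi[\tilde A_t]=\sum_t\mathbb E_\mu[(w_t-1)\tilde A_t].$$

Since $0\le w_t\le C$ and $\mathbb E_\mu[w_t]=1$, we have $\mathbb E_\mu[(w_t-1)^2]\le C-1$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 1.* We use Theorem 10 of Maurer & Pontil (2009). For $N$ i.i.d. variables in an interval of length $R$, it states that the sample and true standard deviations differ by more than $R\sqrt{2\log(1/\delta')/(N-1)}$ with probability at most $2\delta'$. Take $\delta'=\delta/(4|\mathcal F|)$. With Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy

$$|m_f-\mathbb E_\mu[G_f]|\le\eta,\qquad \big|\hat\sigma_f-\sqrt{\operatorname{Var}_\mu(G_f)}\big|\le\eta .$$

Work on this event. Lemma 1 gives

$$|m_f-J|\le\kappa\hat\sigma_f+(\kappa+1)\eta\quad\text{for all }f.\tag{2}$$

By Equation 1, $G_{f^*}-J=\sum_t(B^\pi_t-\hat B_t)$. This is a sum of martingale differences, with variance at most $\sigma^2$. Thus $|m_{f^*}-J|\le\eta$ and $\hat\sigma_{f^*}\le\sigma+\eta$. The critic chosen by DAE has $\hat\sigma_f\le\hat\sigma_{f^*}$, so Equation 2 yields the first bound.

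For any data, two plausible critics satisfy $|m_f-m_{f'}|\le\min(\rho_f,\rho_{f'})\le(\rho_f+\rho_{f'})/2$. Their intervals therefore intersect pairwise, and so have a common point. On our event, Equation 2 and $|m_{f^*}-J|\le\eta$ show that $f^*$ is plausible. The error of Hedged DAE is then at most $\rho_{f^*}/2+\eta\le\kappa\sigma/2+(\kappa+2)\eta$. ∎

## Appendix B: Hiding a Label

Both lower bounds use two *worlds* $\omega\in\{+1,-1\}$. Each is an MDP with a Markov behavior policy. They have the same states, actions and target policy, and values $J^\omega$. A state in layer $1\le t\le H-1$ is a pair $(o,\ell)\in\mathcal O_t\times\mathcal L_t$, where we call $\ell$ the *label*. Let $f^\omega=(A^\pi,0)$ be computed in world $\omega$, and let $\mathcal F=\{f^+,f^-\}$.

**Lemma 2.** *Suppose that $\pi$, and $Q^\pi$ in each world, do not depend on the label. Suppose also that, with labels erased, the two laws of a behavior trajectory are within total variation $\zeta$.*

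*Then each world gives a finite family of instances, obtained by splitting states into $100HN^2$ equally likely copies and renaming them. All members of both families share $\pi$, $\mathcal F$ and the two candidate value functions. The laws $\mathbb P^\omega$ of $N$ trajectories from one uniformly chosen member of family $\omega$ satisfy*

$$\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le N\zeta+0.01 .$$

*If $N\zeta\le0.1$, every estimator has error at least $|J^+-J^-|/2$ with probability at least $2/5$ on some member. If both worlds use the same label-independent behavior policy, all members share it too.*

*Proof.* Let $S=100HN^2$. A member is specified by a permutation $\Lambda_t$ of $\mathcal L_t\times\{1,\dots,S\}$ for each layer. Whenever the world enters $(o,\ell)$, nature draws a uniform index $v\in\{1,\dots,S\}$, and the member enters $(o,\Lambda_t(\ell,v))$.

Since $\Lambda_t$ is a bijection, this is a fully observed MDP with a Markov behavior policy. Values, luck and occupancy ratios are unchanged. Functions of $o$ and the action are the same in all members.

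Now draw the permutations uniformly. With probability at least $1-HN^2/S=0.99$, the $N$ indices in each layer are distinct. This event is independent of the underlying trajectories. On it, the $N$ observed names in each layer form a uniformly random tuple of distinct elements, independently across layers and of those trajectories. This proves the total variation bound.

The two events $\{|\hat J-J^\omega|<|J^+-J^-|/2\}$ are disjoint. So the two failure probabilities sum to at least $1-\mathrm{TV}\ge0.89$, and some member has failure probability at least $2/5$. ∎

## Appendix C: Proof of Theorem 2

Set

$$q=\frac1C,\quad \beta=\frac\epsilon5,\quad M=\Big\lceil\frac4{\beta(1-q)}\Big\rceil,\quad \bar q=1-\frac1M,\quad T=H-2,\quad b=\frac{\sigma}{\sqrt{Hq(1-q)}}.$$

Note that $(1-q)bH=\kappa\sigma$.

**States and actions.** A state in layer $1\le t\le H-1$ has a position $x\in\{0,\dots,(t-1)(M+2)\}$ and a label $\ell\in\{1,\dots,M\}$. Nature draws each new label uniformly and independently. Step $0$ pays nothing and leads to position $0$.

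At steps $1,\dots,T$ there are two kinds of action.

- A *plain action* $j\in E=\{1,2,M+1,M+2\}$ adds $j$ to the position.
- A *coin action* $(u,i)\in\{1,\dots,M\}^2$ produces two bits $X,Y$ and adds $u+X+Y$ to the position. In world $+$, we set $X=\mathbb 1\{i\ne\ell\}$ and nature draws $Y\sim\mathrm{Bernoulli}(q)$. In world $-$, the roles of $X$ and $Y$ are swapped.

At steps $0$ and $H-1$ the action has no effect, and both policies are uniform.

**Policies.** Let $\nu_y$ be the law of the sum of three independent variables: a uniform element of $\{1,\dots,M\}$, a $\mathrm{Bernoulli}(y)$ and a $\mathrm{Bernoulli}(q)$. It equals $1/M$ on $\{3,\dots,M\}$ and is at most $1/M$ on $E$. Hence $\nu_{\bar q}-\nu_q$ is supported on $E$, sums to zero, and is at most $1/M$ in absolute value.

At steps $1,\dots,T$, the action probabilities are as follows.

| Action | $\pi$ | $\mu$ |
|---|---|---|
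| plain $j$ | $\beta/4$ | $\beta/4+(1-\beta)(\nu_{\bar q}(j)-\nu_q(j))$ |
| $(u,i)$ with $i=\ell$ | $(1-\beta)/M^2$ | $(1-\beta)(1-q)/M$ |
| $(u,i)$ with $i\ne\ell$ | $(1-\beta)/M^2$ | $(1-\beta)q/(M(M-1))$ |

Both columns define probability distributions. In the first row, $\mu\ge\beta/4-1/M\ge q\beta/4$. In the other rows, $\pi/\mu$ equals $1/(M(1-q))\le1$ and $\bar q/q\le C$. So $\pi\le C\mu$ everywhere.

Given a coin action, the controlled bit is independent of $u$. It is $\mathrm{Bernoulli}(\bar q)$ under $\pi$ and $\mathrm{Bernoulli}(q)$ under $\mu$. The plain actions compensate for this difference exactly. From every state, in both worlds and under both policies, the position increment has law

$$P_1=(1-\beta)\nu_{\bar q}+\tfrac\beta4\mathbb 1_E .$$

The two policies therefore induce the same chain on states, and (A1) holds.

**Rewards.** Let $P_0=(1-\beta)\nu_q+\frac\beta4\mathbb 1_E$, and let $z_0$ be its mean. The mean of $P_1$ is $z_0+h$, where

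$$h=(1-\beta)(\bar q-q)\ge(1-\beta)^2(1-q).$$

Put $x^*=T(z_0+(1-\beta)h)$ and define

$$g_{H-1}(x)=b\max(x^*-x,0),\qquad g_t(x)=\sum_zP_0(z)\,g_{t+1}(x+z)\quad(1\le t\le T).$$

Every $g_t$ is $b$-Lipschitz. For given $t,x,u$ and $y\in\{0,1\}$, write

$$\psi(y)=(1-q)\,g_{t+1}(x+u+y)+q\,g_{t+1}(x+u+y+1),\qquad \bar\psi=(1-q)\psi(0)+q\psi(1).$$

Plain actions pay $0$. Coin actions pay $\frac12(\psi(Y)-\psi(X))$ in both worlds. Step $H-1$ pays $\frac\omega2g_{H-1}(x)$.

**Values.** We claim that $V^\pi(x,\ell)=\frac\omega2g_t(x)$ in layer $t$. This holds for $t=H-1$. Assume it holds for $t+1$. For a coin action in world $+$, the bit $X$ is determined by $(s,a)$, and averaging over $Y$ gives

$$Q^\pi(s,a)=\tfrac12\big(\bar\psi-\psi(X)\big)+\tfrac12\psi(X)=\tfrac12\bar\psi .$$

In world $-$, the bit $Y$ is determined, and averaging over $X$ gives

$$Q^\pi(s,a)=\tfrac12\big(\psi(Y)-\bar\psi\big)-\tfrac12\psi(Y)=-\tfrac12\bar\psi .$$

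A plain action has $Q^\pi=\frac\omega2g_{t+1}(x+j)$. Averaging over $\pi$ gives $\frac\omega2\sum_zP_0(z)g_{t+1}(x+z)$, which proves the claim. In particular, $Q^\pi$ does not depend on the label.

By Jensen's inequality, once $T\ge(1-\beta)H$,

$$J^+-J^-=g_1(0)\ge b(x^*-Tz_0)=(1-\beta)bhT\ge(1-\beta)^4\kappa\sigma\ge(1-4\beta)\kappa\sigma.\tag{3}$$

**Luck and range.** Only coin actions produce luck. Flipping nature's bit changes the reward by at most $b/2$ and the next value by at most $b/2$. Hence $|B^\pi_t|\le b$ and $\operatorname{Var}(B^\pi_t|s_t,a_t)\le q(1-q)b^2=\sigma^2/H$. This proves (A2).

At steps $1,\dots,T$, rewards are bounded in absolute value by $b/2$, and both candidate advantages by $b(M+1)/2$. The last reward is bounded by $bT(M+2)/2$. So $|G|$ and $|G_f|$ are at most $bH(M+2)$, which gives (A3) for a suitable $c'$.

**Indistinguishability.** Erase the labels, and condition on the past and on $\mu$ taking a coin action. The current label is uniform. So each value of $i$ occurs together with controlled bit $0$ with probability $(1-q)/M$, and with controlled bit $1$ with probability $q/M$.

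Thus, in both worlds, $u,i,X,Y$ are independent, $u$ and $i$ are uniform, and both bits are $\mathrm{Bernoulli}(q)$. The two trajectories can be coupled to agree in everything but the last reward. That reward is zero in both worlds unless the final position is below $x^*$.

The final position is a sum of $T$ independent draws from $P_1$. Hoeffding's inequality gives

$$\zeta\le e^{-2cT},\qquad c=\frac{\beta^2h^2}{(M+1)^2}.$$

For $N\le e^{cH}$ and large $H$, we have $N\zeta\le0.01$. Lemma 2 and Equation 3 prove (a).

**The error of DAE.** We now have $\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le0.02$. So for some $\omega$, DAE selects $f^\omega$ with $\mathbb P^\omega$-probability at least $0.49$. In world $\omega$, the variable $G_{f^\omega}$ has mean $J^\omega$ and variance at most $\sigma^2$. Chebyshev's inequality gives $\mathbb P^\omega(|m_{f^\omega}-J^\omega|>5\sigma)\le0.04$.

Hence DAE answers within $5\sigma$ of $J^\omega$ with probability at least $0.45$ under $\mathbb P^\omega$, and at least $0.43$ under $\mathbb P^{-\omega}$. In world $-\omega$, such an answer has error at least $(1-4\beta)\kappa\sigma-5\sigma$. This is at least $(1-\epsilon)\kappa\sigma$ once $\beta\kappa\ge5$, which proves (b). ∎

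## Appendix D: Proof of Theorem 3

Choose $\lambda\in(0,1/6]$ with $\frac12\lambda^3(1-3\lambda)=1/C$. This is possible because the left side equals $1/864$ at $\lambda=1/6$. Then $\lambda^3\le4/C$, so $3\lambda\le5C^{-1/3}$ and $1/C\le\lambda^2\le C^{-1/2}$. Set

$$b=\tfrac12(1-3\lambda)\,\sigma\sqrt{C/H},\qquad \alpha_1=1-\lambda,\qquad \alpha_j=\max(\lambda^{j-1},\lambda^2/H)\quad(2\le j\le H).$$

Let $L$ be the index of the first success in independent trials with success probabilities $\alpha_1,\dots,\alpha_H$. Set $L=\infty$ if all trials fail. Then

$$\Pr(L=\infty)\ge\lambda\Big(1-\frac\lambda{1-\lambda}-\lambda^2\Big)\ge\lambda(1-2\lambda).$$

**States.** Steps $k,\dots,H-2$ are called *paying*. Let $n_t$ be the number of paying steps from step $t$ on. The visible part of a state is either *running* or an *exit* $(\tau,j)$, with $\tau=\pm1$ and $1\le j\le H$. In layer $t$ there are two kinds of label.

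- *Skill labels* are $\infty$ and the pairs $(j,l)$ with $1\le j\le t$ and $j\le l\le H$. Their sign is $\tau=\omega$.
- *Luck labels* are the integers $1\le j\le t$. Their sign is $\tau=-\omega$.

Labels have no effect at exits, where we assign the label $\infty$. The initial state behaves as a running state with label $\infty$.

**Actions.** The action `reset` pays $0$ and leads to a running state. With probability $1/2$, its label is the luck label $1$. Otherwise nature draws $L$ and assigns $(1,L)$, or $\infty$ if $L=\infty$.

At a running state and a non-paying step, the action `go` pays $0$ and leads to a running state with the same label. At a paying step it pays $\tau b$, and the label evolves as follows.

- The label $\infty$ is kept.
- The label $(j,l)$ leads to the exit $(\tau,j)$ if $j=l$, and becomes $(j+1,l)$ otherwise.
- The luck label $j$ leads to the exit $(\tau,j)$ with probability $\alpha_j$, and becomes $j+1$ otherwise.

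At an exit $(\tau,j)$ in layer $t$, `go` pays $(\omega-\tau)b/\alpha_j+\omega b(n_t-n_{t+1})$ and moves like `reset`. Every transition at step $H-1$ ends the episode.

The target policy always plays `go`. The behavior policy plays `go` with probability $\lambda^2$ at running states, and never at exits.

**Values.** We claim that, in layer $t$,

$$V^\pi(\text{running})=\omega bn_t,\qquad V^\pi(\tau,j)=\omega bn_t+\frac{(\omega-\tau)b}{\alpha_j},\qquad Q^\pi(\cdot,\texttt{reset})=\omega bn_{t+1}.$$

In the backward induction, only `go` at a running state and a paying step needs checking. A skill label earns $\omega b$, and its exit adds nothing because $\tau=\omega$. A luck label earns $-\omega b$, and its exit adds $2\omega b/\alpha_j$ with probability $\alpha_j$. Both give $\omega b(1+n_{t+1})$, as claimed. So $Q^\pi$ does not depend on the label, and $J^\omega=\omega b(H-1-k)$.

**Coverage.** The target policy visits only running states with label $\infty$. At step $0$ the ratio is $\lambda^{-2}\le C$. At every step, $\mu$ resets with probability at least $1-\lambda^2$. So in each later layer, it plays `go` at the running state with label $\infty$ with probability at least

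$$(1-\lambda^2)\cdot\tfrac12\lambda(1-2\lambda)\cdot\lambda^2\ge\tfrac12\lambda^3(1-3\lambda)=1/C .$$

This proves (A1).

**Luck and range.** Luck arises only from `go` at a running state with a luck label $j$ and a paying step. Its conditional variance is then $4b^2(1-\alpha_j)/\alpha_j$.

This event requires that the last reset chose a luck label. That reset must be followed by some number $i\ge0$ of non-paying `go` actions and then $j$ paying ones, the first $j-1$ of which do not exit. Summing over $i$, the probability of the event at a given step is at most

$$\frac{\lambda^{2j}}{2(1-\lambda^2)}\prod_{l<j}(1-\alpha_l).$$

Using $\prod_{l\le j}(1-\alpha_l)\le\lambda$, and $\alpha_j\ge\lambda^{j-1}$ for $j\ge2$, we obtain

$$\mathbb E_\mu[(B^\pi_t)^2]\le\frac{2b^2\lambda}{1-\lambda^2}\Big(\frac{\lambda^2}{1-\lambda}+\sum_{j\ge2}\lambda^{j+1}\Big)=\frac{2b^2\lambda^3}{(1-\lambda)^2}=\frac{\sigma^2}H\cdot\frac{1-3\lambda}{(1-\lambda)^2}\le\frac{\sigma^2}H .$$

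This proves (A2).

For (A3), let $V,Q$ be the value functions of either world $\omega'$. Telescoping gives $G_{f^{\omega'}}=J^{\omega'}+\sum_t(r_t+V(s_{t+1})-Q(s_t,a_t))$. Under $\mu$, a term vanishes unless `go` is played at a paying step. It then equals $(\tau-\omega')b$, plus $(\omega'-\tau)b/\alpha_j$ if the exit $(\tau,j)$ is reached. Each term is therefore at most $2bH/\lambda^2\le2bHC$ in absolute value. The range is at most $4bH^2C\le2\sigma(CH)^{3/2}$.

**Indistinguishability.** After a reset, in either world, the sign is uniform. Independently of the sign, the number of paying `go` actions needed to exit has the law of $L$. With labels erased, the worlds thus agree in law from the first reset on. They also agree during the first $k$ steps, which pay nothing.

Hence $\zeta$ is at most the probability of no reset in these steps, which is $\lambda^{2k}\le C^{-k/2}$. Lemma 2 gives an error of at least $b(H-1-k)$, which is at least the stated bound. ∎

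## Appendix E: Proof of Theorem 4

For (a), split $[-B_{\max},B_{\max}]$ into $K$ equal intervals. This code leaves conditional variance at most $(B_{\max}/K)^2$, and an optimal encoder does no worse. Apply Theorem 1 with $\sigma=\sqrt H\,B_{\max}/K$.

For (b), take the worlds of Appendix C, with $\sigma$ chosen so that $b=B_{\max}/(2K)$. At each of the steps $1,\dots,T$, add an independent variable $\xi$ to the reward. Let $\xi$ be uniform on a grid of $K$ points with mean zero and spacing $4b$. Values are unchanged. The luck becomes $\xi+B^0$, where $B^0$ is the original luck, so its size is at most $2b(K-1)+b\le B_{\max}$. The range is $O_{C,\epsilon}(HB_{\max})$.

The original rewards at these steps lie in $[-b/2,b/2]$, so $\xi$ is the grid point nearest to the observed reward. Let the encoder output this point, with the uniform prior, and give both critics $\hat B=\xi$. At the other two steps there is no luck, and we use a constant code and $\hat B=0$.

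The encoder and prior are the same in all instances, and the added noise does not increase $\zeta$. The proof of Theorem 2(a) therefore gives an error of at least

$$\tfrac12(1-\epsilon)(1-q)bH=\tfrac14(1-\epsilon)(1-1/C)\,HB_{\max}/K .$$

It remains to show that this encoder is optimal. Fix $(s,a)$. The encoder's cost is $v=\operatorname{Var}(B^0|s,a)\le q(1-q)b^2$, and we may assume $v>0$. Then $B^0$ takes two values in $[-b,b]$, with probabilities $q$ and $1-q$.

Any hard encoder has at most $K$ conditional means, which we call centers. Its cost is at least the mean squared distance from $\xi+B^0$ to the nearest center. Say that a center *belongs* to a grid point if their distance is less than $2b$. Each center belongs to at most one grid point, and is at distance at least $b$ from both luck values of every other grid point. Condition on a grid point.

- If no center belongs to it, the cost is at least $b^2\ge2v$.
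- If exactly one does, the cost is at least $v$. Indeed, either both luck values use that center, which costs at least $v$, or one uses another center, which costs at least $\min(q,1-q)b^2\ge v$.

There are at most $K$ centers, so grid points with two or more centers are no more numerous than those with none. The average cost is therefore at least $v$. ∎
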